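\documentclass{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\sc Undecidability of optimal fire allocation\\ in Lanchester combat on multiple battlefields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\allowdisplaybreaks

\begin{abstract}
We study Lanchester's aimed-fire model for two armies, each made up of
several forces, when both commanders may redirect their fire during
combat. We prove that the resulting allocation problem is
algorithmically unsolvable. There is a fixed matrix of integer
attrition coefficients for which no algorithm can decide, from the
integer initial sizes, whether a given army can destroy its opponent.
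This holds for combat of prescribed duration and for combat without a
time limit. We also show that the square law has no extension to this
model: the set of winning initial states need not be definable in any
o-minimal structure. In our examples, the graph of possible targets is
acyclic. For such graphs we prove a converse result: if the opponent
keeps its allocation fixed, the winning set is semialgebraic and the
allocation problem can be solved exactly.
\end{abstract}

\section{Introduction}

Given the sizes of two armies and the effectiveness of their weapons,
can one calculate whether the first is able to destroy the second?
For two homogeneous forces, Lanchester's square law gives the answer
by a single inequality. For armies composed of several forces, the
outcome also depends on how the commanders allocate them.

Slav\'ik and \v{S}v\'igler~\cite{SS} recently examined the computational
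cost of such decisions. In their model, the battlefields are
independent, the opposing army is distributed in a fixed way, and the
allocation is made once, before combat. Maximizing enemy losses is
then NP-hard, but it admits an exact pseudopolynomial algorithm for
integer data. We ask what remains of exact solvability when supporting
fire connects the battlefields and both armies can reallocate it at
any time. The equations are still the linear equations of aimed fire
with constant coefficients, so this is the classical fire allocation
game between heterogeneous forces.

Our main result is that no exact algorithm exists, whatever running
time is allowed. For every recursively enumerable set
$K\subseteq\mathbb N$, we construct a matrix of attrition coefficients
and initial sizes depending polynomially on an integer $\xi$. If
$\xi\notin K$, the red army can destroy the green army within a time
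independent of $\xi$. If $\xi\in K$, the green army can keep a positive
number of units alive forever (Theorem~\ref{thm:main}). Consequently,
it is undecidable whether a given level of enemy losses, successful
engagements, or own survivors can be guaranteed. It also follows that
no finite system of inequalities involving powers, exponentials, and
logarithms can play the role of the square law.

The difficulty comes from the opponent's ability to react. The battles
we construct have no cycles of mutual fire, and under constant
allocations all sizes are piecewise polynomial in time. For every
battle of this kind, we show that allocation against a constant enemy
plan is exactly solvable (Theorem~\ref{thm:fixed}).

The main step of the proof is a simulation theorem. A unit can fire
at only one target at a time, and the rules never compel a commander
to divide fire in a particular way. We obtain such compulsion from
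threats. The red army is given exactly enough strength to succeed on
all battlefields, and the green army can at any moment concentrate its
fire on one of them. To be ready for every such attack, red must keep
certain force sizes on the trajectory of a prescribed switched linear
system, whose switching is chosen by green. The entire infinite time
axis of that system is compressed into one unit of combat time.

Section~\ref{sec:model} describes the model, and
Section~\ref{sec:fixed} solves the problem against a fixed plan.
Section~\ref{sec:switched} encodes Diophantine equations in switched
systems and rewrites these as linear constraints.
Section~\ref{sec:simulation} proves the simulation theorem, and
Section~\ref{sec:applications} draws the consequences.

We close this section with an account of related work. Attrition games
between two commanders go back to Isbell and Marlow~\cite{IM} and
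Weiss~\cite{Weiss}. Taylor~\cite{Taylor} treats fire allocation by
optimal control, including battles of prescribed duration, and Taylor
and Brown~\cite{TB} consider supporting fire shared by two
battlefields. Explicit rules are known under structural assumptions.
MacKay~\cite{MacKay} obtains a conserved quantity and an optimal order
of targets for separable attrition coefficients, while Lin and
MacKay~\cite{LM} find the optimal policy of one homogeneous force
against many. General engagement networks have been optimized
numerically~\cite{KHZB}.

The closest complexity results are the NP-hardness theorem
of~\cite{SS} and the PSPACE-hardness of a discrete attrition game on
graphs, due to Furtak and Buro~\cite{FB}. We know of no earlier
undecidability result for a Lanchester model.

Undecidability is known for several problems in linear control,
including reachability in matrix-exponential semigroups~\cite{OPSW},
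reachability in discrete time with nonconvex control
sets~\cite{FOPSW}, and uniform stability of switched
systems~\cite{SLL}. Our Lemma~\ref{lem:diophantine} is of this kind.
It uses Richardson's encoding of integers by the sine
function~\cite{Richardson} and, like~\cite{Laczkovich}, avoids the
constant $\pi$. We also use McCormick's linear inequalities for a
product~\cite{McCormick}. The new step is to enforce these
constraints by the rules of aimed fire alone.

\section{Allocation of fire during combat}
\label{sec:model}

\subsection{Setting and strategies}

A \emph{battle} consists of finite disjoint sets $\mathcal R$ and
$\mathcal G$ of red and green forces, together with attrition
coefficients $a_{vw}\ge0$ for
$v,w\in\mathcal V=\mathcal R\cup\mathcal G$. The number $a_{vw}$ is the
rate at which one unit of $v$ destroys units of $w$; it is zero if $v$
and $w$ have the same color. We call $w$ a \emph{target} of $v$ if
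$a_{vw}>0$. The battle is \emph{acyclic} if the directed graph joining
each force to its targets has no cycle.

An \emph{allocation} of an army specifies, for each of its forces $v$
and each target $w$, the fraction $\varphi_{vw}\ge0$ of $v$ that fires
at $w$, subject to $\sum_w\varphi_{vw}\le1$. Any remaining fire is
withheld. A \emph{control} is an allocation depending measurably on
time. Write $(u)_+=\max\{u,0\}$. Given the controls of both armies,
the sizes of the forces are the unique solution of
\begin{equation}\label{eq:lanchester}
 z_w(t)=\Bigl(z_w(0)-\int_0^t\sum_{v\in\mathcal V}
 a_{vw}\varphi_{vw}(t')z_v(t')\,\mathrm dt'\Bigr)_+,
 \qquad w\in\mathcal V.
\end{equation}
Thus a force obeys the aimed-fire equation
$z_w'=-\sum_v a_{vw}\varphi_{vw}z_v$ until it is eliminated. The sizes
are nonincreasing, so the limits $z_w(\infty)$ exist.

We use the standard notion of a strategy in a differential
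game~\cite{EK}. A red \emph{strategy} assigns a red control to each
green control and is nonanticipative: if two green controls agree
almost everywhere on $[0,t]$, then so do the responses. For a given
initial state, we say that
\begin{itemize}
 \item red \emph{wins by time $T$} if some red strategy gives
 $z_w(T)=0$ for all $w\in\mathcal G$ against every green control;
 \item green \emph{holds out} if there is $\delta>0$ such that against
 every red strategy, some green control gives
 $\sum_{w\in\mathcal G}z_w(\infty)\ge\delta$.
\end{itemize}
The \emph{winning region} is the set of initial states from which red
wins by some finite time. Holding out excludes even asymptotic
elimination. Our negative results therefore do not depend on whether
asymptotic elimination counts as a success.

\subsection{Example: independent battlefields}

Suppose that battlefield $i$ contains a red force $R_i$ and a green
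force $G_i$ that fire only at each other, with coefficients $r_i>0$
and $g_i>0$, respectively. Here and below, the name of a force also
denotes its size. This is the classical model considered
in~\cite{SS}. When no fire is withheld, the quantities
$r_iR_i^2-g_iG_i^2$ are conserved, and a state with positive sizes
belongs to the winning region exactly when
\[
 r_iR_i^2>g_iG_i^2\qquad\text{for every }i.
\]
An extension of the square law would be a comparable description of
the winning region of an arbitrary battle.

\subsection{Allocation objectives}

For a duration $T\in(0,\infty]$, the first three objectives
of~\cite{SS} have the following counterparts. Red may maximize enemy
losses, the number of eliminated enemy forces, or own survivors:
\begin{gather}
 \sup\inf\sum_{w\in\mathcal G}\bigl(z_w(0)-z_w(T)\bigr),
 \tag{$O_1$}\label{O1}\\
 \sup\inf\,\bigl|\{w\in\mathcal G:z_w(T)=0\}\bigr|,
 \tag{$O_2$}\label{O2}\\
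 \sup\inf\sum_{v\in\mathcal R}z_v(T).
 \tag{$O_3$}\label{O3}
\end{gather}
The supremum is over red strategies and the infimum over green
controls.

\begin{remark}\label{rem:value}
A strategy may react to the opponent's current allocation. For finite
$T$, this advantage does not affect the values of \eqref{O1}
and~\eqref{O3}. Indeed, take the expressions inside the parentheses
in~\eqref{eq:lanchester} as state variables. The dynamics and the
terminal payoffs are then Lipschitz, the control sets are compact, and
the two controls enter additively. Under these conditions, the upper
and lower values of a differential game coincide~\cite{EK,ES}.
\end{remark}

\section{Allocation against a fixed plan: structure and exact solution}
\label{sec:fixed}

We begin with the case in which only the red army adjusts its fire.

\begin{theorem}\label{thm:fixed}
Consider an acyclic battle with rational coefficients, in which green
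uses a constant rational allocation. The set of triples $(z,T,z^1)$
such that some red control leads from the state $z$ to the state $z^1$
in time $T$ is semialgebraic, and a formula defining it can be
computed.
\end{theorem}

\begin{proof}
The elimination times divide $[0,T]$ into at most $|\mathcal V|+1$
intervals. On each of them, the forces outside some set $\mathcal U$
vanish, and those in $\mathcal U$ satisfy the aimed-fire equations.
Conversely, a nonnegative solution of these equations on $\mathcal U$,
extended by zero, satisfies~\eqref{eq:lanchester}. It therefore
suffices to treat one interval and one set $\mathcal U$.

Reversing time gives
\[
 \zeta_w'=\sum_{v\in\mathcal U}a_{vw}\varphi_{vw}\zeta_v,
 \qquad \zeta_w(0)=z^1_w\ge0,\qquad w\in\mathcal U.
\]
All solutions are nonnegative. The set $\mathcal A$ of attainable
points $\zeta(T)$ is convex, because the equations and the constraints
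are linear in $\zeta_v$ and the products $\varphi_{vw}\zeta_v$.

Given a vector $p(T)$, define $p$ on $[0,T]$ by
\[
 -p_v'=\max\sum_{w\in\mathcal U}a_{vw}\varphi_{vw}p_w,
\]
where the maximum is over the allocations available to $v$; a green
force has only one. By acyclicity, the functions $p_v$ can be found one
after another. Inductively, they are piecewise polynomial of degree
less than $|\mathcal V|$. Two distinct polynomials of such degree agree
at fewer than $|\mathcal V|$ points. Hence the maxima are attained by a
control with at most $\nu$ constant pieces, where $\nu$ is computable
from $|\mathcal V|$. Every control satisfies $(p\cdot\zeta)'\le0$, and
this control gives equality. It thus maximizes $p(T)\cdot\zeta(T)$.

Let $\mathcal A_\nu\subseteq\mathcal A$ be the compact set attainable
with at most $\nu$ constant pieces. We have shown that $\mathcal A$ and
$\mathcal A_\nu$ have the same support function, so $\mathcal A$ is the
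convex hull of $\mathcal A_\nu$. On each piece, the matrix of the system
is nilpotent. The points of $\mathcal A_\nu$ are therefore polynomial in
$z^1$, the durations, and the allocations. Carath\'eodory's theorem now
gives a first-order formula for $\mathcal A$ over the real field, and
Tarski's quantifier elimination~\cite{Tarski} completes the proof.
\end{proof}

In this setting, the winning region is consequently semialgebraic, and
membership in it is decidable. For rational initial sizes and rational
$T$, the values of \eqref{O1}--\eqref{O3} are algebraic numbers that
can be computed exactly.

\section{Switched systems and linear constraints}
\label{sec:switched}

A \emph{switched system} is given by rational $d\times d$ matrices
$A_1,\dots,A_k$ and a vector $c\in\mathbb Q^d$. Each measurable function
$\theta\colon[0,\infty)\to[0,1]^k$ determines a solution of
\begin{equation}\label{eq:switched}
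 \dot y=\sum_{l=1}^k\theta_l(s)A_ly,\qquad y(0)=y_0.
\end{equation}
A dot denotes differentiation with respect to $s$. We call $y_0$
\emph{safe} if $c\cdot y(s)\ge0$ for all $\theta$ and all $s\ge0$.

Subtracting a multiple of the identity from $A_l$ multiplies $y(s)$ by
a positive scalar and does not affect safety. We may therefore assume
that $y\cdot A_ly\le-|y|^2$ for all $y$ and $l$. Initial vectors will be
taken from the compact set
\[
 \mathcal Y=\{y_0\in\mathbb R^d:|y_0|\le1,\ c\cdot y_0\ge0\}.
\]
Since $\frac{\mathrm d}{\mathrm ds}|y|\le-\sum_l\theta_l|y|$, we then have
\begin{equation}\label{eq:bounded}
 |y(s)|\le1,\qquad \int_0^\infty\theta_l|y|\,\mathrm ds\le1.
\end{equation}

\subsection{Encoding Diophantine equations}

The Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Matiyasevich}
states that for every recursively enumerable $K\subseteq\mathbb N$,
there is a polynomial $D$ with integer coefficients such that
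$\xi\in K$ if and only if $D(\xi,n_2,\dots,n_k)=0$ has a solution in
nonnegative integers.

\begin{lemma}\label{lem:diophantine}
For every recursively enumerable $K\subseteq\mathbb N$, there are a
switched system and a vector $\bar y(\xi)$ of polynomials with rational
coefficients such that, for $\xi\in\mathbb N$, the vector
\[
 y_0(\xi)=\frac{\bar y(\xi)}{1+|\bar y(\xi)|^2}
\]
belongs to $\mathcal Y$ and is safe if and only if $\xi\notin K$.
\end{lemma}

\begin{proof}
Let $\nu$ be the degree of $D$, and for $t=(t_1,\dots,t_k)$ consider the
polynomial
$\widetilde D(\xi,t)=t_1^\nu D(\xi,t_2/t_1,\dots,t_k/t_1)$.
Choose an integer $C\ge2$ so large that
$\Lambda(\xi,t)=C(1+\xi^2+|t|^2)^C$ satisfies
\[
 \Lambda(\xi,t)\ge4\sum_{l=1}^k
 \Bigl|\frac{\partial\widetilde D}{\partial t_l}(\xi,t')\Bigr|
 \qquad\text{whenever }\max_l|t_l'-t_l|\le1.
\]
Define
\[
 \Phi(\xi,t)=\Lambda^2\Bigl(\widetilde D^2+\sum_{l=1}^k\sin^2t_l\Bigr)
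 +(t_1-3)^2-1.
\]
If $D(\xi,n_2,\dots,n_k)=0$, then $\Phi<0$ at
$t=\pi(1,n_2,\dots,n_k)$. Conversely, let $\Phi(\xi,t)<0$ for some
$t\in[0,\infty)^k$. Then $|\sin t_l|<1/\Lambda$, so
$|t_l-\pi n_l|\le2/\Lambda\le1$ for some nonnegative integers $n_l$.
Since $2<t_1<4$, we have $n_1=1$. The mean value theorem gives
\[
 \pi^\nu|D(\xi,n_2,\dots,n_k)|
 \le|\widetilde D(\xi,t)|+\frac2\Lambda\cdot\frac\Lambda4<1.
\]
Hence the integer $D(\xi,n_2,\dots,n_k)$ is zero. Thus $\xi\in K$ exactly
when $\Phi(\xi,\cdot)$ takes a negative value on $[0,\infty)^k$.

Take all monomials in $t$ up to a sufficiently large degree, and their
products with each of the functions $\cos2t_l$ and $\sin2t_l$. These
functions form a basis of a space that contains every
$\Phi(\xi,\cdot)$ and is closed under differentiation. In this basis,
let $\bar y(\xi)$ represent $\Phi(\xi,\cdot)$, let $A_l$ represent
$\partial/\partial t_l$, and let $c$ represent evaluation at $t=0$. The
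matrices $A_l$ commute, so the solution of~\eqref{eq:switched} starting
at $\bar y(\xi)$ satisfies
\[
 c\cdot y(s)=\Phi\Bigl(\xi,\int_0^s\theta\Bigr).
\]
Since $\Phi(\xi,0)>0$, the lemma follows.
\end{proof}

\subsection{Replacing switching by linear constraints}

The constraints that a battle will be able to enforce have the form
$\rho=0$, where
\begin{equation}\label{eq:residual}
 \rho=P(\dot x-x)+Q(\dot x-3x)+\kappa-\sigma.
\end{equation}
Here $x(s)\in\mathbb R^m$, the matrices $P,Q$ and the vector $\kappa$ are
rational, and $\rho$ is called the \emph{residual} of $(x,\sigma)$. The
rows $r=1,\dots,k$ are called green, and every other row is either red
or neutral. For a fixed rational $\lambda>0$, we say that $\sigma$ is
\emph{compatible} with $\theta$ if
\[
 \sigma_r=\lambda\theta_r\ \ (r\text{ green}),\qquad
 0\le\sigma_r\le1\ \ (r\text{ red}),\qquad
 \sigma_r=0\ \ (r\text{ neutral}).
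\]
A \emph{schedule} is a step function
$\theta\colon[0,s^*]\to\{0,1\}^k$ with finitely many steps.

\begin{lemma}\label{lem:constraints}
For every switched system, the data above can be chosen with the
following properties.
\begin{enumerate}
 \item Each column of $P$ is zero or a standard basis vector, no column
 of $Q$ is zero, $|Q_{ri}|\le\frac12$, and $P_{ri}Q_{ri}=0$.

 \item For each $y_0\in\mathcal Y$ and each $\theta$, there is an
 \emph{ideal pair} $(\hat x,\hat\sigma)$ with zero residual. It depends
 nonanticipatively on $\theta$ and satisfies $|\hat x_i|\le\frac12$ and
 $|\dot{\hat x}_i-\hat x_i|\le1$. For $\theta\equiv0$, it is a constant
 pair $(x^*,\sigma^*)$, given by an affine function of $y_0$ with rational
 coefficients, and $\sigma^*$ is compatible with $0$. For every
 $\theta$, we have $\hat x(0)=x^*$.

 \item If $y_0$ is safe, then $\hat\sigma$ is always compatible with
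 $\theta$. Otherwise, there is a schedule for which a red component of
 $\hat\sigma$ is negative on some interval.

 \item For each schedule $\theta$, there is a constant $C$ with the
 following property. Let $x$ be Lipschitz on
 $[0,s_1]\subseteq[0,s^*]$ with $x(0)=x^*$, let $\sigma$ be compatible
 with $\theta$, and suppose that
 $\bigl|\int_0^s\mathrm e^{-3s'}\rho(s')\,\mathrm ds'\bigr|\le\varepsilon$
 for all $s\le s_1$. Then
 \begin{equation}\label{eq:tracking}
  |x(s)-\hat x(s)|\le C\varepsilon,\qquad
  \Bigl|\int_0^s(\sigma-\hat\sigma)\Bigr|\le C\varepsilon
  \qquad(s\le s_1).
 \end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the unknown $\eta=(y,\omega_1,\dots,\omega_k,\mu)$, where
$y,\omega_l\in\mathbb R^d$ and $\mu\in\mathbb R^k$, with initial value
$(y_0,0,\dots,0)$. For all $l$ and $i$, impose
\begin{align}
 \dot\mu_l+\mu_l&=\theta_l,\label{c1}\\
 \dot y-\textstyle\sum_lA_l\dot\omega_l&=0,\label{c2}\\
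 \dot\mu_l+\mu_l\pm\dot\omega_{l,i}&\ge0,\label{c3}\\
 1-\dot\mu_l-\mu_l\pm(\dot\omega_{l,i}-y_i)&\ge0,\label{c4}\\
 c\cdot y&\ge0.\label{c5}
\end{align}
The left-hand side of the $r$th scalar condition can be written as
\[
 p_r\cdot(\dot\eta-\eta)+q_r\cdot(\dot\eta-3\eta)+\kappa_r^0
\]
with rational coefficients. Introduce one more unknown $\zeta_r$ for
each condition, and replace the condition by the two rows
\begin{align}
 (\dot\zeta_r-\zeta_r)+\lambda q_r\cdot(\dot\eta-3\eta)
 +\lambda\kappa_r^0&=\sigma_r,\label{row1}\\
 \tfrac12(\dot\zeta_r-3\zeta_r)
 -\tfrac12\lambda p_r\cdot(\dot\eta-3\eta)&=0.\label{row2}
\end{align}
Row~\eqref{row1} is green for~\eqref{c1}, neutral for~\eqref{c2}, and red
for the inequalities. Row~\eqref{row2} is neutral. Let $\lambda$ be the
square of a small positive rational number, and set
$x=(\sqrt\lambda\,\eta,\zeta)$. These rows then have the form $\rho=0$.
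Property~1 holds because every component of $\eta$ occurs in some
condition.

Define the ideal pair by solving \eqref{eq:switched} and~\eqref{c1},
setting $\dot\omega_l=\theta_ly$ and $\zeta_r=\lambda p_r\cdot\eta$, and
reading $\sigma_r$ from~\eqref{row1}. By~\eqref{eq:bounded}, conditions
\eqref{c1}--\eqref{c4} hold, and $\eta,\dot\eta$ are bounded uniformly
in $y_0$ and $\theta$. For small $\lambda$, this proves property~2, and
compatibility can fail only through~\eqref{c5}.

If $y_0$ is not safe, then $c\cdot y(s^*)<0$ for some $\theta$ and some
$s^*>0$. Schedules are weak-$*$ dense among the measurable functions
$[0,s^*]\to[0,1]^k$, and $y(s^*)$ depends continuously on $\theta$ in this
topology. We may therefore take $\theta$ to be a schedule, which proves
property~3.

For property~4, integration by parts shows that the integral of $\rho$
over any subinterval is $O(\varepsilon)$. The weighted integral of the
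left-hand side of~\eqref{row2} equals
$\frac12\mathrm e^{-3s}(\zeta_r-\lambda p_r\cdot\eta)$, so
$\zeta_r=\lambda p_r\cdot\eta+O(\varepsilon)$. Hence each of
\eqref{c1}--\eqref{c4}, integrated over any subinterval, holds up to
$O(\varepsilon)$. On an interval where $\theta_l=0$, conditions
\eqref{c1} and~\eqref{c3} show that $\omega_l$ changes by
$O(\varepsilon)$. Where $\theta_l=1$, conditions \eqref{c1}
and~\eqref{c4} show that it changes by $\int y+O(\varepsilon)$. There are
finitely many steps, so
\[
 \omega_l(s)=\int_0^s\theta_ly+O(\varepsilon),\qquad
 y(s)=y_0+\int_0^s\sum_l\theta_lA_ly+O(\varepsilon).
\]
Gronwall's inequality, applied to $y$ and to $\mu$, gives
$x-\hat x=O(\varepsilon)$. Integrating~\eqref{eq:residual} for both pairs
then gives the second estimate in~\eqref{eq:tracking}.
\end{proof}

\section{Allocation against an adapting opponent: a simulation theorem}
\label{sec:simulation}

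This section is devoted to the following result.

\begin{theorem}\label{thm:simulation}
For every switched system, there are an acyclic battle with rational
coefficients, a time $T_0$, and an affine map
$z\colon\mathcal Y\to(0,\infty)^{\mathcal V}$ with rational coefficients
such that the following holds for the initial state $z(y_0)$. If $y_0$
is safe, red wins by time $T_0$. Otherwise, green holds out.
\end{theorem}

We use the data from Lemma~\ref{lem:constraints} and write $\tau=1-t$.
A prime on a function denotes its derivative with respect to the
combat time $t$.

\subsection{The battlefields and the forces}

There are two battlefields $(r,+)$ and $(r,-)$ for every row $r$. They
form a set $J'$, and one additional battlefield $0$ completes the set
$J=J'\cup\{0\}$. On battlefield $j$, a red force $R_j$ attacks a green
garrison $G_j$ and is under fire from a green battery $B_j$. All other
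forces provide support. They are listed in Table~\ref{tab:forces}.
There are four levels of alternating color, and each force fires only
at the next level. In particular, the battle is acyclic and the forces
on level~1 have constant sizes.

\begin{table}[htbp]
\centering
\caption{The forces. Levels 1 and 3 are red; levels 2 and 4 are green.
The index $i$ runs through $1,\dots,m$. Unspecified parameters and sizes
are chosen in Section~\ref{sec:margins}.}
\label{tab:forces}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}cp{0.26\textwidth}p{0.17\textwidth}p{0.39\textwidth}@{}}
\hline
Level & Force & Initial size & Targets and coefficients\\
\hline
1 & $U_i$ & $2$ & $X_i^+$, $X_i^-$, all $B_j$ with $j\in J'$: $1$\\
  & $V_r$, $r$ red & $1$ & $B_{(r,+)}$, $B_{(r,-)}$: $1$\\
  & $W_{hj}$, $h\ne j$ in $J'$ & $4m$ & $B_h$: $1$;\quad $B_j$: $\frac12$\\
  & $W_{0j}$, $j\in J'$ & $e_j$ & $B_0$: $1$;\quad $B_j$: $\frac12$\\
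  & one timer for each of $Y_r$, $\Gamma$, $Z_j$
  & that of its target & its target: $1$\\
\hline
2 & $B_j$, $j\in J$ & & $R_j$: $1$\\
  & $X_i^+$ & $1+x_i^*$
  & $R_{(r,\pm)}$: $(\pm(P_{ri}+Q_{ri}))_+$;\newline
    $R_0$: $1$ if column $i$ of $P$ is zero\\
  & $X_i^-$ & $1-x_i^*$
  & $R_{(r,\pm)}$: $(\mp(P_{ri}+Q_{ri}))_+$;\newline
    $R_0$: $1$ if column $i$ of $P$ is zero\\
  & $Y_r$, $r$ green & $\lambda/2$ & $R_{(r,+)}$, $R_{(r,-)}$: $1$\\
  & $\Gamma$ & $1$ & $R_0$: $N$;\quad all $R_j$ with $j\in J'$: $M$\\
  & $Z_j$, $j\in J'$ & $2f_j$ & $F_j$: $1$\\
\hline
3 & $R_j$, $j\in J$ & & $G_j$: $1$\\
  & $F_j$, $j\in J'$ & $f_j$ & $G_0$: $1$;\quad $G_j$: $\frac12$\\
\hline
4 & $G_j$, $j\in J$ & & none\\
\hline
\end{tabular}
\end{table}

The \emph{signal forces} $X_i^\pm$ will store the vector $x$. By
Lemma~\ref{lem:constraints}(1), each of them has coefficient $1$ on
exactly one battlefield, called its \emph{home}, and coefficients at
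most $\frac12$ elsewhere. The forces $Y_r$ choose $\theta$, the force
$\Gamma$ makes a concentrated attack dangerous, and the forces $W_{hj}$
and $F_j$ are red's reserves against such an attack.

In the following \emph{regular allocations}, every force with a single
target directs all its fire at that target.
\begin{itemize}
 \item Green's regular allocation has a parameter $\theta\in[0,1]^k$.
 The signal forces fire on their home battlefields, and $\Gamma$ fires at
 $R_0$. The fraction $\theta_r$ of $Y_r$ fires at $R_{(r,-)}$, and the
 rest at $R_{(r,+)}$.
 \item Red's regular allocation has parameters $u\in[-1,1]^m$ and
 $\sigma$. The force $U_i$ uses $1\mp u_i$ units against $X_i^\pm$. The
 fraction $\sigma_r$ of $V_r$ fires at $B_{(r,+)}$, and the rest at
 $B_{(r,-)}$. Each $W_{hj}$ fires at $B_h$, and each $F_j$ at $G_0$.
\end{itemize}

\subsection{Margins and initial sizes}
\label{sec:margins}

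In the \emph{reference course} of the battle, both armies use regular
allocations on $[0,1]$, with $\theta=0$, $u=-x^*$, and $\sigma=\sigma^*$.
Then $X_i^\pm=\tau(1\pm x_i^*)$ and
\begin{equation}\label{eq:timed}
 Y_r=\tfrac12\lambda\tau,\qquad \Gamma=\tau,\qquad
 Z_j=2f_j\tau,\qquad F_j=f_j\tau^2.
\end{equation}
We define the initial sizes of $B_j$, $R_j$, and $G_j$ by solving the
aimed-fire equations of this course backward from
\[
 B_j(1)=S,\qquad R_j(1)=G_j(1)=0,
\]
where $S$ is a large constant.

From now on, $v$ ranges over level~1 and $w$ over level~2. For $j\in J$,
set
\[
 \ell_j(w)=a_{w,R_j},\qquad
 \beta_j(t)=\sum_w\ell_j(w)z_w(t),\qquad
 \alpha_j=\sum_vz_v\max_wa_{vw}\ell_j(w).
\]
Thus $\beta_j$ is the greatest loss rate that green can inflict on
$R_j$, and red can reduce $\beta_j$ at a rate of at most $\alpha_j$. Put
$\chi_j=f_j/2$ for $j\in J'$ and $\chi_0=\sum_{j\in J'}f_j$. Under
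\eqref{eq:timed}, the forces $F_h$ together can inflict losses on $G_j$
at a rate of at most $\chi_j\tau^2$. Define
\begin{align}
 H_j&=R_j-\tau\beta_j+\frac{\tau^2}2\alpha_j,\label{eq:H}\\
 L_j&=-G_j+\tau R_j-\frac{\tau^2}2\beta_j
      +\frac{\tau^3}6(\alpha_j+2\chi_j).\label{eq:L}
\end{align}
If both armies concentrated on battlefield $j$ from the present moment,
and negative sizes were allowed, then $H_j$ and $-L_j$ would be the
sizes of $R_j$ and $G_j$ at time $1$. We call $L_j$ the \emph{margin} on
battlefield $j$.

We choose the parameters so that all $H_j$ and $L_j$ vanish throughout
the reference course. In that course, $\beta_j=S+b_j\tau$ and
$-R_j'=S+\gamma_j\tau$ for some constants
$0\le\gamma_j\le b_j\le\alpha_j$. Hence
\begin{equation}\label{eq:reference}
 R_j=S\tau+\frac{\gamma_j}2\tau^2,\qquad
 G_j=\frac S2\tau^2+\frac{\gamma_j}6\tau^3,
\end{equation}
with an additional term $\chi_0\tau^3/3$ in $G_0$. Every force that can
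influence battlefield $0$ does so fully in the reference course. This
gives $\gamma_0=b_0=\alpha_0$, and therefore $H_0=L_0=0$. For $j\in J'$,
\[
 H_j=\frac{\tau^2}2(\alpha_j-2b_j+\gamma_j),\qquad
 L_j=\frac{\tau^3}6(\alpha_j-3b_j+2\gamma_j+f_j).
\]
Table~\ref{tab:forces} shows that $b_j=M+b_j^\circ$ and
$\alpha_j=M+e_j/2+\alpha_j^\circ$, where $b_j^\circ$, $\alpha_j^\circ$,
and $\gamma_j$ are affine in $y_0$ and independent of the parameters
still to be chosen. Both $H_j$ and $L_j$ vanish if we take
\[
 e_j=2(M+2b_j^\circ-\gamma_j-\alpha_j^\circ),\qquad
 f_j=M+b_j^\circ-\gamma_j.
\]

Let $\Theta$ be the total size of the forces $U_i$, $V_r$, and $W_{hj}$
with $h\ne0$. Since $\mathcal Y$ is bounded, we can choose integers $M$,
$N$, and $S$, in this order, so that for all $y_0\in\mathcal Y$,
\begin{equation}\label{eq:constants}
\begin{gathered}
 M\ge\Theta,\qquad e_j\ge4m,\qquad f_j\ge1,\\
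 N\ge\Theta+\sum_{j\in J'}(e_j+f_j),\qquad S\ge4\max_{j\in J}\alpha_j.
\end{gathered}
\end{equation}
This completes the construction. The coefficients do not depend on
$y_0$, and the initial sizes are positive affine functions of $y_0$ with
rational coefficients.

To describe how the margins change, we measure the fire that each army
fails to devote to battlefield $j$. For green and red, respectively, put
\begin{align*}
 \Omega_j&=\tau\sum_w\ell_j(w)z_w(1-\varphi_{w,R_j}),\\
 \Psi_j&=\frac{\tau^2}2\Bigl(\alpha_j-\sum_{v,w}
          \ell_j(w)a_{vw}\varphi_{vw}z_v\Bigr)
 +\tau^2\Bigl(\chi_j-\sum_{h\in J'}a_{F_h,G_j}\varphi_{F_h,G_j}f_h\Bigr).
\end{align*}
Both quantities are nonnegative. Differentiating~\eqref{eq:L} gives
\begin{equation}\label{eq:Lprime}
 L_j'=\tau(R_j'+\beta_j)-\frac{\tau^2}2(\alpha_j+\beta_j')
      -(\chi_j\tau^2+G_j'+R_j).
\end{equation}
If \eqref{eq:timed} holds, $R_j$ withholds no fire, and no fire is aimed
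at an eliminated force, this becomes
\begin{equation}\label{eq:rate}
 L_j'=\Omega_j-\Psi_j.
\end{equation}

\begin{lemma}\label{lem:regular}
Suppose that \eqref{eq:timed} holds and $X_i^\pm=\tau(1\pm x_i)$. For
regular allocations with parameters $\theta,u,\sigma$, where $\sigma$ is
compatible with $\theta$, we have $\Omega_0-\Psi_0=0$ and
\begin{equation}\label{eq:regular}
 \Omega_{(r,\pm)}-\Psi_{(r,\pm)}
 =\mp\frac{\tau^2}2\bigl(Pu+Q(u-2x)+\kappa-\sigma\bigr)_r.
\end{equation}
\end{lemma}

\begin{proof}
Regular allocations give $\Omega_0=\Psi_0=0$. On battlefield $(r,\pm)$,
we list the contributions to $\Omega-\Psi$ up to constant multiples of
$\tau^2$. The signal forces whose home is elsewhere contribute
$\pm\tau^2(Qx)_r$. The forces $U_i$ contribute
$\mp\frac12\tau^2((P+Q)u)_r$. The force $Y_r$ or $V_r$, if present,
contributes $\pm\frac12\tau^2\sigma_r$. Thus the two sides
of~\eqref{eq:regular} differ by a constant multiple of $\tau^2$. In the
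reference course, the left-hand side is zero by~\eqref{eq:rate}, and the
right-hand side is zero because $(x^*,\sigma^*)$ has zero residual.
\end{proof}

Formula~\eqref{eq:regular} is an identity between affine expressions, so
it is valid for all real $x$. Its use comes from the change of time
$s=\mathrm{const}-\ln\tau$. If $u=(\tau x)'$, then $u=\dot x-x$, and the
vector in parentheses is exactly the residual~\eqref{eq:residual}.

\subsection{A winning strategy for the red army}

\begin{lemma}\label{lem:red}
There is a time $T_0$ such that red wins by time $T_0$ whenever
$y_0\in\mathcal Y$ is safe.
\end{lemma}

\begin{proof}
Consider any green control. Let $\theta_r(s)$ be the fraction of $Y_r$
that fires at $R_{(r,-)}$ at time $t=1-\mathrm e^{-s}$. Red keeps track of
the corresponding ideal pair $(\hat x,\hat\sigma)$; by safety,
$\hat\sigma$ is compatible with $\theta$. Put
$\hat u=\dot{\hat x}-\hat x$ and $\widehat X_i^\pm=\tau(1\pm\hat x_i)$.
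For $t<1$, red combines two kinds of allocation.
\begin{itemize}
 \item The \emph{normal response} is the regular allocation with
 parameters $\hat u,\hat\sigma$, except that each $W_{hj}$, $h\in J$,
 redirects
 \[
  \frac2\tau\sum_X\varphi_{X,R_j}\widehat X
 \]
 of its units to $B_j$. The sum is over the signal forces with home $h$.
 This number is at most $4m$, so the units are available.
 \item In the \emph{$j$-response}, where $j\in J'$, every force having
 $B_j$ as a target fires at $B_j$. For all $h\in J'$, the force $W_{0h}$
 fires at $B_h$, and $F_h$ fires at $G_h$. The other forces act as in the
 reference course.
\end{itemize}
Red uses the convex combination in which the $j$-response has weight
$\varphi_{\Gamma,R_j}$ and the normal response has the remaining weight.
This rule is nonanticipative.

At most $1\mp\hat u_i$ units fire at $X_i^\pm$, so
$X_i^\pm\ge\widehat X_i^\pm>0$ for $t<1$. Also $B_j\ge S-\alpha_j>0$, the
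first three equalities in~\eqref{eq:timed} hold, and
$F_j\ge f_j\tau^2$. Let $\widehat\Omega_j\le\Omega_j$ be obtained by
replacing each $X_i^\pm$ by $\widehat X_i^\pm$. In~\eqref{eq:Lprime},
an excess in some $F_h$ or fire wasted on an eliminated $R_j$ can only
increase $L_j'$. Hence, as long as $G_j>0$,
\[
 L_j'\ge\widehat\Omega_j-\Psi_j.
\]

We claim that the right-hand side is nonnegative for all $j\in J$. Fire
withheld by $\Gamma$ may be counted as fire at $R_0$, since this only
lowers $\widehat\Omega_0$. The expression is jointly affine in the
allocation of $\Gamma$ and the allocation of red. It therefore suffices
to check two cases.

First, let $\Gamma$ fire at $R_0$ and let red use the normal response.
If green's allocation is regular, the expression vanishes by
Lemma~\ref{lem:regular}. Suppose that a signal force $X$ with home $h$
redirects a fraction $\varphi$ of its fire to $R_j$. Then
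$\widehat\Omega_h$ increases by $\tau\varphi\widehat X$, and
$\widehat\Omega_j$ decreases by at most $\frac12\tau\varphi\widehat X$.
The reply of $W_{hj}$ increases $\Psi_h$ by $\tau\varphi\widehat X$ and
decreases $\Psi_j$ by $\frac12\tau\varphi\widehat X$. Neither difference
is reduced. The only other departure from a regular allocation is
withholding fire, which cannot decrease any $\widehat\Omega_j$.

Second, let $\Gamma$ fire at $R_j$, where $j\in J'$, and let red use the
$j$-response. Then $\Psi_j=0$. For $h\in J'\setminus\{j\}$, only the
forces counted in $\Theta$ contribute to $\Psi_h$.
By~\eqref{eq:constants},
\[
 \widehat\Omega_h\ge M\tau^2\ge\Theta\tau^2\ge\Psi_h,\qquad
 \widehat\Omega_0\ge N\tau^2\ge\Psi_0.
\]
This proves the claim.

If $G_j(1)>0$, it follows that $-G_j(1)=L_j(1)\ge L_j(0)=0$, a
contradiction. Thus all garrisons are eliminated by time $1$. Every
remaining green force is a target of a force on level~1, and these
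forces suffer no losses. They finish the battle within a time bounded
uniformly in $y_0$.
\end{proof}

\subsection{A defense for the green army}

Call a red control \emph{full} if it withholds no fire; firing at an
eliminated force is permitted. Any red strategy can be made full by
sending withheld fire to a fixed target. Against the same green
control, this can only decrease the sizes on level~2, increase those on
level~3, and decrease those on level~4. To prove that a garrison
survives, we may therefore assume that red uses full controls.

An \emph{attack on battlefield $j$} is the green allocation in which
every force $w$ with $\ell_j(w)>0$ fires at $R_j$, while the others act
as in the reference course. The next lemma bounds what red can achieve
against an attack, even with unlimited time.

\begin{lemma}\label{lem:attack}
Suppose that green uses regular allocations until time $t_0<1$ and
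attacks on battlefield $j$ thereafter. For every full red control,
\[
 G_j(\infty)\ge-L_j(t_0)-\frac{H_j(t_0)^2}S.
\]
\end{lemma}

\begin{proof}
We have $B_j(t)\ge S-\alpha_jt$ and $R_j(0)\le S+\alpha_j/2$. Since
$S\ge4\alpha_j$, the battery alone eliminates $R_j$ by time $2$. For
$t\ge t_0$, we also have $R_j\le(\widetilde R)_+$, where
\[
 \widetilde R(t)=R_j(t_0)-\beta_j(t_0)(t-t_0)+\frac{\alpha_j}2(t-t_0)^2.
\]
On $[t_0,2]$, the derivative of $\widetilde R$ is at most
$-S+2\alpha_j\le-S/2$. Moreover, $\widetilde R(1)=H_j(t_0)$. Comparison
with the line of slope $-S/2$ through this point gives
\[
 \int_{t_0}^\infty R_j\le\int_{t_0}^2(\widetilde R)_+
 \le\int_{t_0}^1\widetilde R+\frac{H_j(t_0)^2}S.
\]
The forces $F_h$ follow~\eqref{eq:timed} and disappear at time $1$. After
$t_0$, they destroy at most $\chi_j(1-t_0)^3/3$ units of $G_j$.
Subtracting both bounds from $G_j(t_0)$ gives the result.
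\end{proof}

We next show that red can keep all margins nearly nonnegative only by
following the ideal pair. Suppose that the state at time $t_1=1-\tau_1$
is that of the reference course. Afterwards, let green use regular
allocations and red a full control. Define $x_i$ and $\Delta_i$ by
\[
 X_i^\pm=\tau(1\pm x_i)+\Delta_i.
\]
Then $\Delta_i(t_1)=0$, and $2\Delta_i'\ge0$ is the number of units of
$U_i$ that are not firing at a surviving signal force. For red rows, let
$\sigma_r$ be the fraction of $V_r$ firing at $B_{(r,+)}$, and define the
other components by compatibility. The use of reserves is measured by
\[
 g=\sum_{h,j}\varphi_{W_{hj},B_j}W_{hj}+\sum_{j\in J'}\varphi_{F_j,G_j}f_j,
\]
and the total departure from regular allocations by
\[
 E(t)=\sum_i\Delta_i(t)+\int_{t_1}^tg.
\]

\begin{lemma}\label{lem:rigidity}
For each schedule $\theta$ on $[0,s^*]$, there is a constant $C$,
independent of $\tau_1$ and of the red control, with the following
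property. In the situation above, put $s=\ln(\tau_1/\tau)$, and let green
use the parameter $\theta(s)$ on an interval $[t_1,t_2]$ on which
$s\le s^*$. Suppose that all $R_j$ and $G_j$ are positive on $[t_1,t_2)$,
and that $L_j\ge-\varepsilon\tau_1^3$ on $[t_1,t_2]$ for all $j\in J$.
Then $E\le C\varepsilon\tau_1$ and~\eqref{eq:tracking} hold on this
interval.
\end{lemma}

\begin{proof}
Count fire at an eliminated signal force as withheld. This does not
change the trajectory, and~\eqref{eq:rate} applies. With $u=(\tau x)'$,
the number of units firing at $X_i^\pm$ is $1\mp u_i-\Delta_i'$. Let
$d_{ij}$ be the number of units of $U_i$ firing at $B_j$, so that
$\sum_jd_{ij}\le2\Delta_i'$. Lemma~\ref{lem:regular} gives
\begin{equation}\label{eq:perturbed}
 L_0'=I_0,\qquad L_{(r,\pm)}'=\mp\frac{\tau^2}2\rho_r+I_{(r,\pm)},
\end{equation}
where
\[
 I_j=\sum_i\Bigl(\tau n_{ij}\Delta_i
 -\frac{\tau^2}2\bigl(\ell_j(X_i^+)+\ell_j(X_i^-)\bigr)\Delta_i'
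 +\frac{\tau^2}2d_{ij}\Bigr)+I_j^{\mathrm{res}}.
\]
Here $n_{ij}$ is the sum of $\ell_j(X)$ over those
$X\in\{X_i^+,X_i^-\}$ whose home is not $j$, and $I_j^{\mathrm{res}}$ is
the effect of redirected reserves. A redirected reserve gains on its
new battlefield only half of what it loses on the old one. Hence
\[
 |I_j^{\mathrm{res}}|\le\tau^2g,\qquad
 \sum_jI_j^{\mathrm{res}}\le-\frac{\tau^2}4g.
\]

Put $\bar q_i=\sum_r|Q_{ri}|>0$. Then $\sum_jn_{ij}=2\bar q_i$ and
$\sum_j\ell_j(X_i^\pm)=1+\bar q_i$. When we sum~\eqref{eq:perturbed}, the
residuals cancel, and we obtain
\[
 \sum_jL_j'\le\sum_i\bar q_i(2\tau\Delta_i-\tau^2\Delta_i')-\frac{\tau^2}4g
 =-\sum_i\bar q_i(\tau^2\Delta_i)'-\frac{\tau^2}4g.
\]
All margins vanish at $t_1$, so
\[
 \tau^2\sum_i\bar q_i\Delta_i(t)+\frac14\int_{t_1}^t\tau^2g
 \le-\sum_jL_j(t)\le|J|\varepsilon\tau_1^3.
\]
Since $\mathrm e^{-s^*}\tau_1\le\tau\le\tau_1$, this gives
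$E=O(\varepsilon\tau_1)$. As each $\Delta_i$ is nondecreasing, it also
gives $\int_{t_1}^t|I_j|=O(\varepsilon\tau_1^3)$.

Now integrate~\eqref{eq:perturbed} and use the lower bounds on both
$L_{(r,+)}$ and $L_{(r,-)}$. Because $\mathrm dt=\tau\,\mathrm ds$, we find
\[
 \tau_1^3\Bigl|\int_0^s\mathrm e^{-3s'}\rho_r(s')\,\mathrm ds'\Bigr|
 =\Bigl|\int_{t_1}^t\tau^2\rho_r\Bigr|=O(\varepsilon\tau_1^3).
\]
Lemma~\ref{lem:constraints}(4) completes the proof.
\end{proof}

It remains to deal with the quadratic term in Lemma~\ref{lem:attack}.
Green does so by postponing all switching until shortly before
time~$1$.

\begin{lemma}\label{lem:green}
If $y_0\in\mathcal Y$ is not safe, green holds out.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:constraints}(3), there are a schedule $\theta$ on
$[0,s^*]$, a red row $r$, and an interval $\mathcal I\subseteq[0,s^*]$
with $\int_{\mathcal I}\hat\sigma_r<0$. For a small $\tau_1>0$, put
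$t_1=1-\tau_1$ and $t_2=1-\tau_1\mathrm e^{-s^*}$. Let $\psi$ be the green
control that uses the regular allocation with parameter
$\theta(\ln(\tau_1/\tau))$ on $[t_1,t_2]$, and with parameter $0$ at other
times. We claim that if $\tau_1$ is small enough, then every full red
control gives
\begin{equation}\label{eq:opening}
 \min_{j\in J}\ \min_{0\le t\le t_2}
 \Bigl(L_j(t)+\frac{H_j(t)^2}S\Bigr)<0
\end{equation}
against $\psi$. Suppose that~\eqref{eq:opening} fails for some such
control.

We first show that the battle follows the reference course until $t_1$.
Let $\bar t$ be the first time at which some $R_j$ or $G_j$ vanishes, or
$t_1$ if there is no earlier such time. For $t\le\bar t$, put
\[
 \varepsilon(t)=\max_{j\in J}\ \max_{0\le t'\le t}\bigl(-L_j(t')\bigr)_+.
\]
Apply Lemma~\ref{lem:rigidity} on $[0,t]$, with the zero schedule on
$[0,\ln(1/\tau_1)]$. It bounds $E$, $x-x^*$, and the integrals of
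$\sigma-\sigma^*$ with respect to $s$ by $O(\varepsilon(t))$.
Integration by parts gives the same bound for the integrals with
respect to $t$. Consequently, the sizes on level~2 differ from their
reference values by $O(\varepsilon(t))$, and hence so do those on
levels~3 and~4. The constants here may depend on $\tau_1$, but not
on~$t$.

Since $H_j$ vanishes in the reference course, we have
$H_j=O(\varepsilon(t))$ on $[0,t]$. The failure of~\eqref{eq:opening} now
implies $\varepsilon(t)\le C\varepsilon(t)^2$ for a constant $C$. The
function $\varepsilon$ is continuous and $\varepsilon(0)=0$, so it
vanishes on $[0,\bar t\,]$. Thus the state is the reference state
throughout this interval. By~\eqref{eq:reference}, $\bar t=t_1$.

On $[t_1,t_2]$, the sizes on levels 2, 3, and 4 differ from their
reference values by $O(\tau_1)$, $O(\tau_1^2)$, and $O(\tau_1^3)$,
respectively. This follows level by level from~\eqref{eq:lanchester}:
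the interval has length less than $\tau_1$, and the only forces on
levels 2 and 3 that change their allocation are $Y_r=O(\tau_1)$ and
$F_j=O(\tau_1^2)$. These constants are independent of $\tau_1$ and of the
red control. For small $\tau_1$, formula~\eqref{eq:reference} shows that
all $R_j$ and $G_j$ remain positive. Furthermore, $H_j=O(\tau_1^2)$, so
$L_j\ge-O(\tau_1^4)$. Lemma~\ref{lem:rigidity} applies with
$\varepsilon=O(\tau_1)$ and yields
\[
 0\le\int_{\mathcal I}\sigma_r\le\int_{\mathcal I}\hat\sigma_r+O(\tau_1).
\]
For small $\tau_1$, this is a contradiction. Fix such a $\tau_1$; then
\eqref{eq:opening} is proved.

The full red controls on $[0,t_2]$ form a weak-$*$ compact set, and the
trajectories are uniformly Lipschitz. Passing to the limit
in~\eqref{eq:lanchester} shows that the trajectories against $\psi$ form
a compact set in the uniform norm. The left-hand side
of~\eqref{eq:opening} is therefore at most $-\delta$ for some $\delta>0$
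independent of the red control.

Finally, consider any red strategy with full controls. Its response to
$\psi$ gives $L_j(t_0)+H_j(t_0)^2/S\le-\delta$ for some $j$ and
$t_0\le t_2$. Let green follow $\psi$ until $t_0$ and then attack on
battlefield $j$. The strategy is nonanticipative, so the state at $t_0$
is unchanged. Lemma~\ref{lem:attack} gives $G_j(\infty)\ge\delta$.
\end{proof}

Lemmas~\ref{lem:red} and~\ref{lem:green} prove
Theorem~\ref{thm:simulation}.

\section{Applications to optimal allocation}
\label{sec:applications}

\subsection{Undecidability}

Combining the simulation with the Diophantine encoding gives our main
result.

\begin{theorem}\label{thm:main}
For every recursively enumerable set $K\subseteq\mathbb N$, there are an
acyclic battle with integer coefficients, a time $T_0$, and polynomials
$\bar z_v\in\mathbb Z[\xi]$, $v\in\mathcal V$, that are positive on
$\mathbb N$ and have the following property. From the initial state
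$\bar z(\xi)$, where $\xi\in\mathbb N$, red wins by time $T_0$ if
$\xi\notin K$, and green holds out if $\xi\in K$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:simulation} to the system from
Lemma~\ref{lem:diophantine}. Multiplying all initial sizes by a positive
number multiplies every trajectory by that number. We may thus replace
$z(y_0(\xi))$ by a suitable integer multiple of
$(1+|\bar y(\xi)|^2)\,z(y_0(\xi))$, whose components belong to
$\mathbb Z[\xi]$. Multiplying all attrition coefficients by their common
denominator only changes the unit of time.
\end{proof}

\begin{corollary}\label{cor:undecidable}
There are a fixed acyclic battle with integer coefficients and a time
$T_0$ such that no algorithm decides any of the following questions from
the positive integer initial sizes.
\begin{enumerate}
 \item Does the initial state belong to the winning region?
 \item For a fixed $T\in[T_0,\infty]$, is the value of~\eqref{O1} equal
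 to the initial size of the green army?
 \item For a fixed $T\in[T_0,\infty]$, is the value of~\eqref{O2} equal
 to $|\mathcal G|$?
 \item For a fixed $T\in[T_0,\infty)$, and with the colors interchanged,
 is the value of~\eqref{O3} positive?
\end{enumerate}
\end{corollary}

\begin{proof}
Take a recursively enumerable set $K$ that is not recursive. At the
state $\bar z(\xi)$, each of the first three questions has a positive
answer exactly when $\xi\notin K$. By Remark~\ref{rem:value}, the fourth
has a positive answer exactly when $\xi\in K$.
\end{proof}

\subsection{Nonexistence of a general square law}

A structure on the real field is \emph{o-minimal} if every subset of
$\mathbb R$ definable in it is a finite union of points and intervals.
The real field with the exponential function is
o-minimal~\cite{Wilkie}. Its definable sets include those described by
finitely many inequalities in real constants, powers, exponentials,
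logarithms, and functions defined implicitly by these. This covers the
victory conditions of the power-law family and of the model with
implicit logarithmic outcome relations in~\cite{SS}.

\begin{corollary}\label{cor:nolaw}
There is an acyclic battle with integer coefficients whose winning
region is not definable in any o-minimal structure on the real field.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the set of even numbers. If the winning
region were definable, so would be its preimage under the polynomial map
$\bar z\colon\mathbb R\to\mathbb R^{\mathcal V}$. This preimage contains
every odd natural number and no even one. It is therefore not a finite
union of points and intervals.
\end{proof}

Table~\ref{tab:summary} places these results beside the earlier ones.

\begin{table}[htbp]
\centering
\caption{Allocation problems under aimed fire and their exact solution.}
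\label{tab:summary}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{0.42\textwidth}p{0.52\textwidth}@{}}
\hline
Setting & Result\\
\hline
Independent battlefields; one initial allocation
& NP-hard; pseudopolynomial algorithm for integer data \cite{SS}\\
Separable coefficients, or one force against many
& Explicit order of targets \cite{MacKay,LM}\\
Acyclic battle; one army adjusts its fire
& Decidable; semialgebraic winning region (Theorem~\ref{thm:fixed})\\
Acyclic battle; both armies adjust their fire
& Undecidable; winning region need not be definable in an o-minimal
structure (Corollaries~\ref{cor:undecidable} and~\ref{cor:nolaw})\\
\hline
\end{tabular}
\end{table}

\begin{remark}
These results concern exact outcomes. They do not rule out
approximating the values of \eqref{O1} and~\eqref{O3} for finite $T$ to
a prescribed accuracy. The construction also uses zero coefficients,
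which represent targets beyond the reach of a force. In particular, when
green holds out, it keeps a garrison alive but does not destroy the red
army. We do not know whether the problem remains undecidable if every
force can fire at every enemy force.
\end{remark}

\end{document}
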